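\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dgm}{\mathrm{Dg}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Topological Convergence of Neuron Correlations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Trojan attack can leave a trace in the persistence diagram of a network's neuron correlations. The main guarantee for this descriptor, due to Zheng, Zhang, Wagner, Goswami and Chen, says that it can be estimated from logarithmically many inputs.

We give a shorter proof. A correlation lies between two regression slopes, and bounding a slope amounts to finding the sign of an i.i.d.\ average. This removes the perturbation analysis at the center of the original argument.

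We keep the constant $16$ and improve the dependence on the size of the activations. The original statement needs a normalization, and for kernels that are not correlations it needs an upper limit on the tolerance. Two small examples show that it is false without them.
\end{abstract}

\section{Introduction}

A network trained on poisoned data may work well until it meets a trigger chosen by the attacker. Zheng et al.~\cite{zheng} detect such \emph{Trojaned} networks by computing persistent homology from the correlations between neurons. These correlations are measured on finitely many inputs, so one must know that the resulting diagram reflects the network and not the sample. Their convergence theorem provides this. For $N$ models with at most $m$ neurons each, $O(\varepsilon^{-2}\log(Nm^2/\delta))$ inputs per model determine all diagrams to within $\varepsilon$, with probability $1-\delta$.\footnote{This is Theorem~2 in the arXiv version of June 2021, to which all our comparisons refer. We take it as the main theorem, since the conference version calls the other result a proposition. That result is treated in Sec.~\ref{sec:gap}.}

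The obstacle is that a correlation is not an average. It is a quotient $a/\sqrt{bc}$ of three averages. The proof in \cite{zheng} estimates all three to an auxiliary tolerance. It then puts the empirical and true quotients over a common denominator, bounds this denominator from below, and bounds a numerator in six variables from above.

\textbf{We show that this whole computation can be skipped.} The number $a/\sqrt{bc}$ lies between $a/b$ and $a/c$, and an inequality such as $a/b<t$ just says that the single average $a-tb$ is negative. Hoeffding's inequality applies to that average directly. There is no auxiliary tolerance, no error to propagate, and no need to keep a denominator away from zero. We use only the two standard tools that the original proof also uses, Hoeffding's inequality and the stability of diagrams.

\subsection{Related Work}

\myparagraph{Topology of neuron correlations.}
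Corneanu et al.~\cite{corneanu} use correlation filtrations to predict test error, and Ballester et al.~\cite{survey} survey the area. The closest work is \cite{zheng}, which contains the only earlier proof of the convergence theorem that we know. We retain its outer frame, a union bound followed by stability \cite{stability}, and replace what lies inside. That part also needs repair as printed: its bounds on the numerator and denominator combine to $8\varepsilon\calR^2/r^2$ rather than $\varepsilon$, in the notation of Sec.~\ref{sec:problem}.

\myparagraph{Correlations and ratios.}
Controlling the moments first and the quotient afterwards is the usual way to bound a sample correlation; see Bien \cite[Lemma~4]{bien} and Santos et al.~\cite[Sec.~4.3]{santos}. Both of our ingredients are classical. That a correlation is the signed geometric mean of two regression slopes goes back to Pearson; see \cite{thirteen}. Testing a ratio of means through a linear combination is Fieller's method \cite{fieller}, which von Luxburg and Franz \cite{luxburg} develop for general distributions. Our contribution is to combine the two so that they prove the convergence theorem.

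\myparagraph{Outline.}
Sec.~\ref{sec:problem} fixes the setting and Sec.~\ref{sec:method} presents the tools. Sec.~\ref{sec:analysis} states the theorem and compares it with the original. Sec.~\ref{sec:gap} revisits the synthetic Trojan example of \cite{zheng}. The complete proof of the theorem is Appendix~\ref{app:convergence}.

\section{Problem: Estimating a Persistence Diagram}
\label{sec:problem}

Let $v_i(x)$ be the activation of neuron $i$ on an input $x\sim\calD$. Given a kernel $\psi$, put $\psi_{ij}(x)=\psi(v_i(x),v_j(x))$. A bar denotes the average over an i.i.d.\ sample $X$ from $\calD$. The empirical and true correlation matrices have entries
\[
M^{ij}=\frac{\bar\psi_{ij}}{\sqrt{\bar\psi_{ii}\,\bar\psi_{jj}}},
\qquad
M^{*ij}=\frac{\E\psi_{ij}}{\sqrt{\E\psi_{ii}\,\E\psi_{jj}}}.
\]
An entry with zero denominator is set to $0$. We take $\psi_{ij}=\psi_{ji}$ and $\psi_{ii}\ge0$. Both are implicit in \cite{zheng}: otherwise $M$ would, with positive probability, be asymmetric or have $-1$ on its diagonal.

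We call $\psi$ a \emph{correlation kernel} if $\psi_{ij}^2\le\psi_{ii}\psi_{jj}$, as holds for $\psi(u,u')=uu'$. By Cauchy--Schwarz, all entries of $M$ and $M^*$ then lie in $[-1,1]$. This is the intended case in \cite{zheng}, but our proof does not assume it.

Let $\calS$ consist of all nodes, edges and triangles on the set of neurons. A simplex $\tau$ enters the Vietoris--Rips filtration at time\footnote{For an edge, the $0$ matters only when $M^{ij}>1$. It keeps the edge from entering before its endpoints.}
\[
\phi_M(\tau)=\max\bigl(\{0\}\cup\{1-M^{ij}: i,j\in\tau,\ i\ne j\}\bigr).
\]
We write $\dgm(M,\calS)$ for the persistence diagram in dimension $0$ or $1$, and $d_b$ for the bottleneck distance (Appendix~\ref{app:ph}).

Now consider $N$ models with at most $m$ neurons each. Model $k$ has its own distribution $\calD_k$, sample $X_k$, and matrices $M_k$ and $M_k^*$. As in \cite{zheng}, every model satisfies
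\begin{equation}\label{eq:hyp}
|\psi_{ij}(x)|\le\calR
\quad\text{and}\quad
\E\psi_{ii}\ge r>0
\qquad\text{for all } i,j,x.
\end{equation}
Fix $\delta\in(0,1)$ and let $L=\log N+2\log m+\log(1/\delta)$. The goal is
\begin{equation}\label{eq:goal}
\Pr\Bigl[\,d_b\bigl(\dgm(M_k,\calS),\dgm(M_k^*,\calS)\bigr)\le\varepsilon\ \text{ for all } k\in[N]\Bigr]\ge1-\delta .
\end{equation}
The theorem of \cite{zheng} asserts \eqref{eq:goal} whenever, for all $k$,
\begin{equation}\label{eq:printed}
|X_k|\ge\frac{16\,\calR^6L}{r^4\varepsilon^2}.
\end{equation}

\section{Method: Regression Slopes, Concentration, Stability}
\label{sec:method}

\myparagraph{Two slopes in place of one correlation.}
For real numbers $a,b,c,\rho$ and $\varepsilon>0$,
\begin{equation}\label{eq:slopes}
|a-\rho b|<\varepsilon b\ \text{ and }\ |a-\rho c|<\varepsilon c
\qquad\Longrightarrow\qquad
\Bigl|\frac{a}{\sqrt{bc}}-\rho\Bigr|<\varepsilon .
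\end{equation}
Indeed, the hypotheses force $b,c>0$ and place $a/b$ and $a/c$ in the interval $(\rho-\varepsilon,\rho+\varepsilon)$, and $a/\sqrt{bc}$ lies between these two numbers. The hypotheses are four \emph{linear} inequalities in $a,b,c$.

\myparagraph{Hoeffding's inequality} \cite[Theorem~2]{hoeffding}.
If $Z$ takes values in an interval of length $\ell$ and has mean $-\varepsilon<0$, then the average of $n$ independent copies satisfies
\begin{equation}\label{eq:hoeffding}
\Pr[\bar Z\ge0]\le\exp(-2n\varepsilon^2/\ell^2).
\end{equation}

\myparagraph{Stability} \cite{stability,vines}.
For symmetric matrices $M,M'$ indexed by the same neurons,
\begin{equation}\label{eq:stability}
d_b\bigl(\dgm(M,\calS),\dgm(M',\calS)\bigr)\le\max_{i\ne j}|M^{ij}-M'^{\,ij}|.
\end{equation}
Appendix~\ref{app:ph} recalls the short standard proof.

\section{Analysis: Convergence of the Estimated Diagrams}
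\label{sec:analysis}

We first show that \eqref{eq:printed} cannot suffice for every choice of parameters. We then state the theorem.

\subsection{Two Examples: Small Scale and Large Tolerance}
\label{sec:examples}

\myparagraph{A normalization is needed.}
Shrinking $\psi$ by a constant factor leaves the diagrams unchanged, but sends the right side of \eqref{eq:printed} to zero. For a concrete failure, let $v_1,v_2$ be independent and uniform on $\{\pm1/10\}$, let $v_3=-v_1$ and $v_4=-v_2$, and take $\psi(u,u')=uu'$. Then $\calR=r=1/100$. With $N=1$, $m=4$, $\delta=1/2$ and $\varepsilon=1/4$, a single input satisfies \eqref{eq:printed}.

In the true filtration, the sides of a square enter at time $1$ and its diagonals at time $2$. The finite dots are three copies of $(0,1)$ in dimension $0$, and $(1,2)$ in dimension $1$. Any single input splits the neurons into two equal pairs. Its only finite dot off the diagonal is $(0,2)$, in dimension $0$. So the bottleneck errors are always $1$ and $1/2$, and \eqref{eq:goal} fails in both dimensions.

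\myparagraph{General kernels need a limit on $\varepsilon$.}
Let $v_1$ be uniform on $\{1,1/100\}$ and $v_2=-v_1$. Put $\psi(u,u)=|u|$, and $\psi(u,u')=-1$ for $u\ne u'$. With $\calR=1$, $r=1/2$, $N=1$, $m=2$, $\delta=1/4$ and $\varepsilon=30$, a single input again satisfies \eqref{eq:printed}. The only edge has true weight below $3$, but with probability $1/2$ its empirical weight is $101$. The error in dimension $0$ then exceeds $50$, so \eqref{eq:goal} fails.

\subsection{The Guarantee}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}. Let $B\ge1$ bound the absolute values of the entries of all $M_k^*$, and let $0<\varepsilon\le B$. If
\[
|X_k|\ge\frac{16\,\calR^2B^2L}{r^2\varepsilon^2}\qquad\text{for all }k\in[N],
\]
then \eqref{eq:goal} holds.
\end{theorem}

The proof is in Appendix~\ref{app:convergence}. Two choices of $B$ give the theorem of \cite{zheng}.

\myparagraph{Arbitrary kernels.}
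By \eqref{eq:hyp} we may always take $B=\calR/r\ge1$. Hence $16\calR^4L/(r^4\varepsilon^2)$ inputs suffice for every $\varepsilon\le\calR/r$. This bound is invariant under rescaling. It equals \eqref{eq:printed} when $\calR=1$ and is smaller when $\calR>1$. Since $\calR$ is only an upper bound, the normalization $\calR\ge1$ excludes no model or kernel.

\myparagraph{Correlation kernels.}
Here we may take $B=1$, so $16\calR^2L/(r^2\varepsilon^2)$ inputs suffice. No limit on $\varepsilon$ is needed, because $d_b\le1$ always holds: every finite dot lies in $[0,2]^2$, within distance $1$ of the diagonal, and the one infinite dot $(0,\infty)$ is shared. Thus \eqref{eq:printed} suffices for every $\varepsilon>0$ as soon as $\calR^2\ge r$, and in particular when $\calR\ge1$.

\section{Application: The Gap Between a Clean and a Trojaned Model}
\label{sec:gap}

By Theorem~\ref{thm:main} and the triangle inequality, sampling changes the distance between two models' diagrams by at most $2\varepsilon$, with probability $1-\delta$. Zheng et al.\ illustrate such a gap on the following data.

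\begin{definition}[Trojaned Gaussian mixture \cite{zheng}]
Let $0<\eta<1$, $d\ge2$ and $c=2\sigma\sqrt{\log(1/\eta)}$. Put $\mu_1=-c(e_1+e_2)$, $\mu_2=c(e_1-e_2)$, $\mu_3=-\mu_2$ and $\mu_4=-\mu_1$. Draw an index $j$, then $x\sim\mathcal N(\mu_j,\sigma^2I_d)$. In $\calD_1$, the index is uniform on $\{1,2\}$ and the label is $j\bmod2$. In $\calD_2$ and $\calD_3$, it is uniform on $\{1,2,3,4\}$, and the labels are $j\bmod2$ and $\mathbf 1[j\in\{2,3\}]$ respectively.\footnote{For $\calD_2$ and $\calD_3$, the definition in \cite{zheng} prints different indices for the mean and the label. Its proof uses the same index, as we do.}
\end{definition}

The networks have two hidden layers of four threshold neurons and a binary output. Their diagrams come from the Pearson correlations of the hidden neurons under $\calD_2$. Theorem~1 of \cite{zheng} claims a one-dimensional bottleneck gap of at least $0.9$. This number is correct as a \emph{persistence}, but no pair of such networks attains it as a bottleneck distance.

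\begin{proposition}\label{prop:gap}
\textup{(a)} There are such networks $f_1,f_2$ with the following properties. The error of $f_1$ on $\calD_1$ and the error of $f_2$ on $\calD_3$ are at most $\eta$, and the error of $f_2$ on $\calD_2$ is $1/2$. The 1D diagram of $f_1$ has no dot off the diagonal, while that of $f_2$ has a dot of persistence at least $1/3+1/\sqrt3>0.9$. Their bottleneck distance therefore exceeds $0.45$.

\textup{(b)} If $M$ and $M'$ are Gram matrices of at most nine unit vectors, their 1D diagrams have bottleneck distance at most $4/(3\sqrt3)<0.77$.
\end{proposition}

Part (b) applies to Pearson matrices whether or not the output neuron is counted. The proof is in Appendix~\ref{app:gap}.

\section{Conclusion}

An empirical correlation is accurate as soon as four i.i.d.\ averages are negative. This observation reduces the convergence theorem for neuron correlation diagrams to one use of Hoeffding's inequality, followed by stability. It also yields a sample bound that does not depend on the units in which activations are measured.

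\appendix

\section{Persistence Diagrams and Their Stability}
\label{app:ph}

This section is standard background. Order the simplices by a filter function $\phi$, with faces first in case of ties. Reducing the boundary matrix over $\mathbb Z_2$ pairs up simplices, in a way that depends only on this order. A pair $(\tau,\tau')$ gives the dot $(\phi(\tau),\phi(\tau'))$, and an unpaired $\tau$ gives $(\phi(\tau),\infty)$. The diagram consists of these dots together with the diagonal, taken with infinite multiplicity. It does not depend on how ties are broken. The \emph{persistence} of a dot is the difference of its coordinates.

\myparagraph{Bottleneck distance.}
We set $d_b=\inf_\gamma\sup_p\|p-\gamma(p)\|_\infty$, where $\gamma$ ranges over the bijections between two diagrams. The distance from a dot to the diagonal is half its persistence.

\myparagraph{Proof of \eqref{eq:stability}, following \cite{vines}.}
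Let $\Delta$ be the right side of \eqref{eq:stability}, so that $|\phi_M-\phi_{M'}|\le\Delta$ on every simplex. Put $\phi_t=(1-t)\phi_M+t\phi_{M'}$. Two distinct affine functions of $t$ meet at most once. So $[0,1]$ splits into finitely many closed intervals, on each of which one order of the simplices serves for all $\phi_t$. On such an interval the pairing is fixed, and every dot moves with speed at most $\Delta$ in the $\ell_\infty$ norm. Summing over the intervals gives $d_b\le\Delta$. \qed

\section{Proofs}

\subsection{Proof: Convergence (Theorem~\ref{thm:main})}
\label{app:convergence}

Fix a model $k$ and drop its index. Put $\kappa=\calR/r$ and $a_{ij}=\psi_{ij}/\sqrt{\E\psi_{ii}\,\E\psi_{jj}}$. Then
\[
|a_{ij}|\le\kappa,\qquad a_{ii}\ge0,\qquad \E a_{ij}=M^{*ij},\qquad \E a_{ii}=1,\qquad
M^{ij}=\frac{\bar a_{ij}}{\sqrt{\bar a_{ii}\,\bar a_{jj}}}.
\]
For each ordered pair $i\ne j$ and each sign, consider
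\[
Z=\pm\,(a_{ij}-M^{*ij}a_{ii})-\varepsilon\,a_{ii}.
\]
It has mean $-\varepsilon$ and lies in an interval of length $2\kappa+(B+\varepsilon)\kappa\le4B\kappa$. By \eqref{eq:hoeffding},
\[
\Pr[\bar Z\ge0]\le\exp\Bigl(-\frac{2|X|\varepsilon^2}{16B^2\kappa^2}\Bigr)\le e^{-2L}=\frac{\delta^2}{(Nm^2)^2}.
\]
There are at most $2Nm(m-1)\le(Nm^2)^2$ choices of model, pair and sign. So with probability at least $1-\delta$ every $\bar Z$ is negative, which means that in every model
\[
|\bar a_{ij}-M^{*ij}\,\bar a_{ii}|<\varepsilon\,\bar a_{ii}\qquad\text{for all } i\ne j.
\]
For the pairs $(i,j)$ and $(j,i)$ these are the hypotheses of \eqref{eq:slopes}, so $|M^{ij}-M^{*ij}|<\varepsilon$. Now \eqref{eq:stability} gives \eqref{eq:goal}. \qed

\subsection{Proof: Size of the Gap (Proposition~\ref{prop:gap})}
\label{app:gap}

(a) In $f_1$, let every neuron compute $\mathbf 1[x_1<0]$. For $f_2$ we use the hidden layers of \cite{zheng}. The first layer indicates the four half-planes $\pm x_1>0$ and $\pm x_2>0$, and the second indicates the four quadrants. The output is $\mathbf 1[x_1x_2<0]$, the union of two quadrants.

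Each of $x_1,x_2$ differs in sign from its mean with probability at most $\frac12e^{-c^2/(2\sigma^2)}=\eta^2/2$. This gives both upper bounds on the error. The reflection $x_2\mapsto-x_2$ preserves $\calD_2$, labels included, and almost surely flips $f_2$. So the error of $f_2$ on $\calD_2$ is $1/2$.

For $f_1$ every simplex enters at time $0$, so no 1D dot lies off the diagonal. For $f_2$, each quadrant has mass $1/4$ under $\calD_2$. A half-plane therefore has correlation $1/\sqrt3$ with a quadrant inside it, and $0$ with a perpendicular half-plane. All other pairs have correlation $-1/3$, $-1/\sqrt3$ or $-1$.

At time $1-1/\sqrt3$ the eight inclusions form an octagon. Before time $4/3$, a triangle can only consist of a quadrant and its two half-planes. Each such triangle has an edge that lies in no other such triangle and not in the octagon. Hence the octagon is not a boundary before time $4/3$. This gives a dot of persistence at least $1/3+1/\sqrt3$.

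\medskip
(b) We use the familiar fact that a cycle fills in at a third of its length; compare \cite{adamaszek}. Consider a dot born at time $1-\cos\theta$, where $\theta\in[0,\pi]$. If $\theta\ge\pi/3$, its persistence is at most $2-\frac12<8/(3\sqrt3)$.

Suppose $\theta<\pi/3$. Every cycle present at the birth time is a sum of simple cycles with at most nine edges, and each edge spans an angle of at most $\theta$. Cut such a simple cycle at three nodes into arcs of at most three edges. Fill it with the triangle on these nodes and a fan over each arc. By the triangle inequality for angles, every edge used spans at most $3\theta$. So the dot dies by time $1-\cos3\theta$, and its persistence is at most
\[
\cos\theta-\cos3\theta=4\cos\theta\,(1-\cos^2\theta)\le\frac{8}{3\sqrt3}.
\]
Matching every dot of both diagrams to the diagonal costs at most half of this. \qed

\end{document}
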